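# A Least-Squares Proof of the Minimax Rate for Estimating the Pseudo-Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the pseudo-spectral gap $\gamma_{\rm ps}$ of an ergodic chain on $d$ states, with stationary minimum $\pi_\star$, can be estimated to relative error $\varepsilon$ and confidence $1-\delta$ from $O((\pi_\star\gamma_{\rm ps}\varepsilon^2)^{-1}\log(d/(\delta\gamma_{\rm ps})))$ transitions of one trajectory. This recovers the main theorem of *Minimax Estimation of the Pseudo-Spectral Gap at Arbitrary Relative Precision*, for the same estimator and every initial distribution, with a smaller constant and without $\pi_\star$ in the logarithm. Each lagged estimate is a normalized least-squares residual. The residual increases with the transition counts, so it can be trapped between two sums of independent terms. The only concentration result quoted is the Chernoff bound for independent summands, and its matrix form is needed at just one lag.

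## 1 Introduction

The pseudo-spectral gap, introduced by Paulin [8], takes the place of the spectral gap in deviation inequalities for nonreversible Markov chains. To use those inequalities for an unknown chain, one has to estimate the gap from the observed trajectory. The gap may be small, so the relevant error is relative.

Hsu et al. [6] showed that the sample complexity for reversible chains is inversely proportional to the gap, up to logarithms. Without reversibility, Wolfer and Kontorovich [12, Theorems 2.2 and 2.3] obtained this dependence for estimation within a constant factor, and an inverse-cube dependence at arbitrary precision. The manuscript [7] obtained the inverse-gap rate at every precision, with a lower bound that matches up to one logarithm. Its proof compares a bipartite Laplacian with its empirical version, from both sides and at every relevant lag, after a regularization. It uses the matrix Freedman inequality, Paulin's Bernstein inequality, a change of initial measure, and a lemma on the pseudo-spectral gaps of powers. An appendix there avoids Paulin's inequality, at the price of extra logarithms.

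We prove the theorem of [7] with none of these tools. From [7] we keep the estimator, the observation that large lags are harmless, and the idea of combining visit counts with positivity of the contribution of each transition. The argument rests on three points.

First, the estimate at each lag is the minimum of a least-squares ratio. This is the classical description of maximal correlation [9, 2]. An upper bound on a minimum needs only one test function, so it is a scalar problem. A lower bound is needed only at the lag that attains the gap, where the true ratio is large enough that no regularization is required.

Second, the numerator of the ratio is monotone in the transition counts. We generate the chain from independent lists of successors, following Billingsley [1]; see [3] for a related reduction in testing. Once the visit counts are controlled, the numerator lies between two sums of independent terms. The lower sum is handled as in spectral sparsification [10].

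Third, the visit counts can be controlled in a few lines, from any initial law. We use a supermartingale of Donsker–Varadhan type [4], built from a solution of the Poisson equation. The use of that equation for deviation bounds is familiar from [5].

To state the results, let $P$ be an irreducible aperiodic transition matrix on $[d]=\{1,\dots,d\}$, $d\ge2$, with stationary law $\pi$. Put $\pi_\star=\min_i\pi_i$, $D_\pi=\operatorname{diag}(\pi)$ and $\Pi=\mathbf 1\pi$. We write $\|\cdot\|_\pi$ for the norm of $\ell^2(\pi)$ and its operator norm, and note that $\|f\|_\infty\le\pi_\star^{-1/2}\|f\|_\pi$. With $\sigma_2$ the second largest singular value, counted with multiplicity, define

$$a_k=1-\sigma_2\big(D_\pi^{1/2}P^kD_\pi^{-1/2}\big)^2=1-\|P^k-\Pi\|_\pi^2,\qquad \gamma=\gamma_{\rm ps}(P)=\max_{k\ge1}\frac{a_k}{k}.$$

The two expressions for $a_k$ agree because $P$ is a contraction of $\ell^2(\pi)$ that fixes constants and preserves the mean-zero functions. Since $0\le a_k\le1$ and $a_k\to1$, the maximum is positive and is attained at some lag $k_0$. Thus

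$$a_k\le k\gamma\ \text{ for all }k,\qquad a_{k_0}=k_0\gamma\le1. \tag{1}$$

The data are a trajectory $X_0,\dots,X_n$. The statistic $\hat\gamma_n$ of [7], recalled in (3), depends only on the trajectory and on $d$.

**Theorem 1 (Upper bound).** *For every ergodic $P$, every initial distribution, $0<\varepsilon<1/2$ and $0<\delta<1$,*

$$n\ge\frac{1920}{\pi_\star\gamma\varepsilon^2}\log\frac{10d}{\delta\gamma}\quad\Longrightarrow\quad\mathbb P\big(|\hat\gamma_n-\gamma|>\varepsilon\gamma\big)\le\delta. \tag{2}$$

Theorem 1 of [7] has the constant $73728$ and the logarithm $\log(8d/(\delta\pi_\star\gamma))$. It follows from (2) because $\pi_\star\le1/2$.

For completeness we also derive the minimax statement [7, Theorem 2]. Consider the ergodic chains on $[d]$ with $\pi_\star\ge p$ and $\gamma_{\rm ps}\ge g$. Let $n^*$ be the least $n$ for which some estimator has relative error at most $\varepsilon$ with probability at least $2/3$, for all these chains and all deterministic initial states.

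**Theorem 2 (Minimax rate).** *If $d\ge2$, $0<p\le1/d$, $0<g\le1/8$ and $0<\varepsilon<1/2$, then*

$$\frac1{1024\,pg\varepsilon^2}\le n^*\le\left\lceil\frac{1920}{pg\varepsilon^2}\log\frac{30d}{g}\right\rceil.$$

*The lower bound is witnessed by two reversible chains with gaps in $[g,3g]$ and a common known stationary law of minimum exactly $p$.*

Section 2 puts the estimator in least-squares form. Section 3 proves Theorem 1, and Section 4 proves Theorem 2.

## 2 The estimator and its least-squares form

For a nonnegative $d\times d$ matrix $A$ with positive row sums $r_i$ and positive column sums $c_j$, let

$$L_A=\operatorname{diag}(r)^{-1/2}A\operatorname{diag}(c)^{-1/2},\qquad a(A)=1-\sigma_2(L_A)^2.$$

Set $a(A)=0$ if a row or column of $A$ vanishes. Both marginals of $D_\pi P^k$ equal $\pi$, so $a_k=a(D_\pi P^k)$. The estimator replaces this matrix by transition counts:

$$C^{(k)}_{ij}=\sum_{t=1}^{\lfloor n/k\rfloor}\mathbf 1\{X_{(t-1)k}=i,\ X_{tk}=j\},\qquad \hat a_k=a(C^{(k)}),\qquad \hat\gamma_n=\max_{1\le k\le n}\frac{\hat a_k}{k}. \tag{3}$$

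For $f,h\in\mathbb R^d$, define the residual and total sums of squares

$$R_A(f,h)=\sum_{i,j}A_{ij}(h_j-f_i)^2,\qquad V_A(h)=\min_{b\in\mathbb R}\sum_jc_j(h_j-b)^2.$$

Neither changes when the same constant is added to $f$ and $h$. We may therefore restrict to $\pi h=0$ whenever convenient.

**Lemma 1 (Least-squares form).** *If all row and column sums of $A$ are positive, then*

$$a(A)=\min\left\{\frac{R_A(f,h)}{V_A(h)}:\ f,h\in\mathbb R^d,\ h\text{ nonconstant}\right\}.$$

*In particular, $0\le\hat a_k\le1$ on every trajectory.*

*Proof.* Put $z=\operatorname{diag}(c)^{1/2}h$. For fixed $h$, the best $f$ is $f_i=(Ah)_i/r_i$, so

$$\min_fR_A(f,h)=\sum_jc_jh_j^2-\sum_i\frac{(Ah)_i^2}{r_i}=z^T(I-L_A^TL_A)z.$$

Hence $I-L_A^TL_A$ is positive semidefinite, and the choice $h=\mathbf 1$ shows that its kernel contains $\sqrt c=(\sqrt{c_j})_j$. Also, $V_A(h)$ is the squared distance from $z$ to the line spanned by $\sqrt c$. The minimum ratio is therefore the second smallest eigenvalue of $I-L_A^TL_A$, which is $a(A)$. The best constant $f$ gives ratio one, so $a(A)\le1$. $\square$

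## 3 Relative concentration from independent rows

We quote the Chernoff bounds [11, Theorem 1.1] in their usual simplified form. Let $S$ be a finite sum of independent positive semidefinite $D\times D$ matrices, each of operator norm at most $B$. For $0<\eta<1$ and $\mu>0$,

$$\mathbb P\{S\ge(1+\eta)\mu\}\le e^{-\eta^2\mu/(3B)}\qquad\text{if }D=1\text{ and }\mathbb ES\le\mu, \tag{4}$$

$$\mathbb P\{\lambda_{\min}(S)\le(1-\eta)\mu\}\le D\,e^{-\eta^2\mu/(2B)}\qquad\text{if }\lambda_{\min}(\mathbb ES)\ge\mu. \tag{5}$$

In (4), the case $\mathbb ES<\mu$ reduces to equality by adding deterministic summands.

The dependence between observations matters only through the numbers of visits, which we bound directly.

**Lemma 2 (Visit counts).** *Let $1\le k\le1/\gamma$, and let $(Y_t)$ be a chain with transition matrix $Q=P^k$ and any initial law. Let $N_i$ count its visits to $i$ at times $0,\dots,m-1$. For $0<\eta\le1$,*

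$$\mathbb P\big(|N_i-m\pi_i|>\eta m\pi_i\big)\le4\exp\big(-\eta^2mk\gamma\pi_\star/60\big).$$

*Proof.* The function $\phi=\mathbf 1_{\{i\}}/\pi_i-1$ has mean zero and $\|\phi\|_\pi^2\le1/\pi_\star$. On mean-zero functions, $P$ is a contraction and $P^{k_0}$ has squared norm $1-k_0\gamma\le e^{-k_0\gamma}$. As $k_0\gamma\le1$,

$$\|P^t\phi\|_\pi^2\le e^{-k_0\gamma\lfloor t/k_0\rfloor}/\pi_\star\le e^{1-\gamma t}/\pi_\star.$$

Consequently $w=\sum_{t\ge0}Q^t\phi$ converges, solves $Qw=w-\phi$, and satisfies

$$\|w\|_\infty\le\frac{\sqrt e}{\pi_\star}\sum_{t\ge0}e^{-k\gamma t/2}\le\frac{\sqrt e}{\pi_\star}\Big(1+\frac2{k\gamma}\Big)\le\frac5{k\gamma\pi_\star}.$$

Take $\theta=\pm\eta k\gamma\pi_\star/30$ and $u=1+\theta(w-w_i)$. Then $|u-1|\le\eta/3$, so $2/3\le u\le4/3$ and $|1/u-1|\le\eta/2$. At state $i$ we have $u=1$, and at every other state $|\phi|=1$. Hence $|\phi/u-\phi|\le\eta/2$ everywhere, and

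$$Qu=u\,(1-\theta\phi/u)\le u\exp\big(-\theta\phi+|\theta|\eta/2\big).$$

This says that $u(Y_t)\exp\big(\theta\sum_{s<t}\phi(Y_s)-t|\theta|\eta/2\big)$ is a supermartingale. Comparing times $m$ and $0$ gives

$$\mathbb E\,e^{\theta(N_i/\pi_i-m)}\le2e^{m|\theta|\eta/2}.$$

By Markov's inequality, each of the two tails has probability at most $2e^{-m|\theta|\eta/2}$. $\square$

We can now bound $\hat a_k$ from above at each lag $k\le1/\gamma$, and from below at $k_0$.

**Proposition 1 (One lag).** *Let $1\le k\le\min\{n,1/\gamma\}$ and $0<\eta\le1/2$. Put $m=\lfloor n/k\rfloor$ and $q=\exp(-\eta^2mk\gamma\pi_\star/60)$. With probability at least $1-10dq$,*

$$\hat a_k\le\frac{(1+\eta)^2}{1-\eta}\,k\gamma\qquad\text{and, if }k=k_0,\qquad\hat a_k\ge\frac{(1-\eta)^2}{1+\eta}\,k\gamma.$$

*Proof.* Write $Y_t=X_{tk}$, $Q=P^k$, $F=D_\pi Q$ and $C=C^{(k)}$. Let $\mathcal E$ be the event that, for every $i$, the row sum $r_i$ and column sum $c_i$ of $C$ lie in $[(1-\eta)m\pi_i,(1+\eta)m\pi_i]$. Lemma 2, applied to $(Y_t)$ and to $(Y_{t+1})$, gives $\mathbb P(\mathcal E^c)\le8dq$.

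*Independent rows.* The claim concerns only the law of $(Y_t)$, so we may construct this chain as follows. Take independent variables $Z_{i,\ell}\sim Q(i,\cdot)$, for $i\in[d]$ and $\ell\ge1$, independent also of $Y_0$. After its $\ell$th visit to $i$, the chain moves to $Z_{i,\ell}$. Each step reads a new variable, so the law is correct. Row $i$ of $C$ then tallies the values of $Z_{i,1},\dots,Z_{i,r_i}$.

Let row $i$ of $C^-$ tally the first $\lceil(1-\eta)m\pi_i\rceil$ terms of the same list, and let row $i$ of $C^+$ tally the first $\lfloor(1+\eta)m\pi_i\rfloor$. These lengths are deterministic, and entrywise

$$\mathbb EC^-\ge(1-\eta)mF,\qquad\mathbb EC^+\le(1+\eta)mF. \tag{6}$$

On $\mathcal E$ we have $C^-\le C\le C^+$ entrywise, because each $r_i$ is an integer. Thus, on $\mathcal E$,

$$R_{C^-}\le R_C\le R_{C^+},\qquad(1-\eta)mV_F\le V_C\le(1+\eta)mV_F. \tag{7}$$

We will apply (4) and (5) to $C^\pm$ without conditioning, and then intersect with $\mathcal E$. Both applications use the bound

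$$\pi h=0,\quad V_F(h)\le1,\quad R_F(f,h)\le1\quad\Longrightarrow\quad(h_j-f_i)^2\le B:=9/\pi_\star\ \text{ for all }i,j. \tag{8}$$

To see this, note that $\|h\|_\pi^2=V_F(h)\le1$. The triangle inequality in $\ell^2(F)$ gives $\|f\|_\pi\le\|h\|_\pi+R_F(f,h)^{1/2}\le2$. Hence $\|h\|_\infty+\|f\|_\infty\le3\pi_\star^{-1/2}$.

*Upper bound.* By Lemma 1, there is a deterministic pair $(f,h)$ with $\pi h=0$, $V_F(h)=1$ and $R_F(f,h)=a_k\le k\gamma\le1$. By (8), $R_{C^+}(f,h)$ is a sum of independent terms in $[0,B]$, one for each $Z_{i,\ell}$ tallied. By (6), its mean is at most $\mu=(1+\eta)mk\gamma$. So (4) gives $R_{C^+}(f,h)\le(1+\eta)\mu$ except with probability at most $q$. When this and $\mathcal E$ hold, Lemma 1 and (7) yield

$$\hat a_k\le\frac{R_C(f,h)}{V_C(h)}\le\frac{(1+\eta)^2}{1-\eta}\,k\gamma.$$

*Lower bound.* Let $k=k_0$. By Lemma 1 and (1), $R_F(f,h)\ge k\gamma V_F(h)$. The quadratic form $R_F$ is therefore positive definite on the space of pairs with $\pi h=0$: if it vanishes, then $h=0$, and then $f=0$. Choose linear coordinates $x\in\mathbb R^{2d-1}$ on this space such that

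$$R_F(f,h)=k\gamma\|x\|_2^2,\qquad\text{and hence}\qquad V_F(h)\le\|x\|_2^2.$$

Define vectors $v_{ij}$ by $h_j-f_i=v_{ij}^Tx$. Then $\sum_{i,j}F_{ij}v_{ij}v_{ij}^T=k\gamma I$. Applying (8) to unit vectors $x$ shows that $\|v_{ij}\|_2^2\le B$.

The matrix $S=\sum_{i,j}C^-_{ij}v_{ij}v_{ij}^T$ is thus a sum of independent positive semidefinite terms of norm at most $B$, one for each $Z_{i,\ell}$ tallied. By (6), $\lambda_{\min}(\mathbb ES)\ge\mu':=(1-\eta)mk\gamma$. Since $\mu'\ge mk\gamma/2$, (5) gives $\lambda_{\min}(S)\ge(1-\eta)\mu'$ except with probability at most $(2d-1)q$. When this and $\mathcal E$ hold, (7) shows that every pair with $\pi h=0$ satisfies

$$R_C(f,h)\ge x^TSx\ge(1-\eta)^2mk\gamma\|x\|_2^2,\qquad V_C(h)\le(1+\eta)m\|x\|_2^2.$$

Lemma 1 now gives the lower bound on $\hat a_k$. The failure probabilities add up to at most $8dq+q+(2d-1)q=10dq$. $\square$

*Proof of Theorem 1.* Take $\eta=\varepsilon/4<1/8$, so that

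$$\frac{(1+\eta)^2}{1-\eta}\le1+\varepsilon,\qquad\frac{(1-\eta)^2}{1+\eta}\ge1-\varepsilon.$$

The hypothesis implies $n\ge1/\gamma$, so $k\lfloor n/k\rfloor\ge n/2$ for all $k\le1/\gamma$. The conclusion of Proposition 1 therefore holds at all these lags, except with probability at most

$$\frac{10d}{\gamma}\exp\Big(-\frac{n\pi_\star\gamma\varepsilon^2}{1920}\Big)\le\delta.$$

In that case $\hat a_k/k\le(1+\varepsilon)\gamma$ for $k\le1/\gamma$. By (1) this range includes $k_0$, where also $\hat a_{k_0}/k_0\ge(1-\varepsilon)\gamma$. For $k>1/\gamma$, Lemma 1 gives $\hat a_k/k\le1/k<\gamma$. Hence $|\hat\gamma_n-\gamma|\le\varepsilon\gamma$. $\square$

## 4 The two-point lower bound

The family of chains and the testing argument in this section come from [7, Section 4]. We shorten the calculation by writing the chains in terms of projections and starting them at stationarity.

*Proof of Theorem 2.* The upper bound is Theorem 1 with $\delta=1/3$.

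For the lower bound, let $\pi_1=p$ and $\pi_i=(1-p)/(d-1)\ge p$ for $i\ge2$. Let $K$ be the stochastic matrix that resamples the state uniformly within its block, the blocks being $\{1\}$ and $\{2,\dots,d\}$. For $0<s<1$, put

$$P_s=(1-s)K+s\Pi.$$

This matrix has positive entries. In $\ell^2(\pi)$, the operators $\Pi$ and $K-\Pi$ are orthogonal projections onto two perpendicular lines. Hence $P_s$ is reversible with respect to $\pi$, and $P_s^k-\Pi=(1-s)^k(K-\Pi)$. It follows that $a_k=1-(1-s)^{2k}\le ka_1$, so $\gamma_{\rm ps}(P_s)=1-(1-s)^2$.

Set $g_0=g$ and $g_1=(1+4\varepsilon)g\le3g$. The chain with parameter $s_j=1-\sqrt{1-g_j}$ has gap $g_j$. Our assumptions give

$$(1+\varepsilon)g_0<(1-\varepsilon)g_1,\qquad\frac g2\le s_0\le\frac18,\qquad s_1-s_0=\frac{g_1-g_0}{\sqrt{1-g_0}+\sqrt{1-g_1}}\le4\varepsilon g.$$

From state $i$, the chain $P_s$ changes block with probability $\beta_is$, where $\beta_1=1-p$ and $\beta_i=p$ for $i\ge2$. Given the next block, the next state is uniform in it. The relative entropy between rows is thus that between two Bernoulli laws, which is at most their $\chi^2$-divergence:

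$$\operatorname{KL}\big(P_{s_1}(i,\cdot)\,\|\,P_{s_0}(i,\cdot)\big)\le\frac{\beta_i^2(s_1-s_0)^2}{\beta_is_0(1-\beta_is_0)}\le64\beta_ig\varepsilon^2.$$

Start both chains from $\pi$. Since $\sum_i\pi_i\beta_i\le2p$, the chain rule bounds the relative entropy between the trajectory laws by $128npg\varepsilon^2$. If $n\le1/(1024pg\varepsilon^2)$, Pinsker's inequality bounds their total variation distance by $1/4$.

An estimator that succeeds with probability at least $2/3$ from every initial state also does so from $\pi$. The event that its output is at most $(1+\varepsilon)g_0$ would then have probability at least $2/3$ under $P_{s_0}$ and at most $1/3$ under $P_{s_1}$. These probabilities differ by more than $1/4$, a contradiction. $\square$
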